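\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\col}{col}

\begin{document}
\title[Factorization of monic matrix polynomials]{Factorization of monic matrix polynomials whose numerical range has the maximal number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

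\begin{abstract}
The numerical range of a monic matrix polynomial of degree $d$ has at most $d$ connected components. We call the polynomial separated if this bound is attained. By a theorem of Markus and Matsaev, separated polynomials of degree at most three are products of monic linear factors. We show that this fails, for suitable matrix sizes, in every degree $d\ge 4$. In particular, there is a separated quartic with no monic quadratic divisor.

Moreover, if extra components and arbitrary matrix sizes are allowed, then the subsets of $m$ marked components that carry monic divisors can be prescribed freely, subject only to including the subsets of size $0$, $1$, $m-1$ and $m$. Hence there is no constant $N$ such that every separated polynomial is a product of monic factors of degree at most $N$. We also obtain, for each $d\ge4$, an affine one-parameter family of separated polynomials whose linear factors necessarily blow up.
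\end{abstract}
\keywords{Matrix polynomial; numerical range; factorization; spectral divisor; Jordan chain; perturbation}
\subjclass[2020]{15A23; 15A60; 15A22; 47A56; 47A68}
\maketitle

\section{Introduction}

Consider a \emph{monic matrix polynomial} of degree $d$ and size $n$,
$$P(\lambda):=I\lambda^d+A_{d-1}\lambda^{d-1}+\cdots+A_0,\qquad A_k\in\CC^{n\times n}.$$
Unlike a scalar polynomial, it need not be a product of linear factors
\begin{equation}\label{eq:linear}
P(\lambda)=(\lambda I-Z_1)\cdots(\lambda I-Z_d).
\end{equation}
Finding conditions that guarantee such a factorization is a central problem of the theory; see \cite{GLR,Markus}.

We first fix the terminology. The \emph{spectrum} and the \emph{numerical range} of $P$ are
\begin{align*}
\sigma(P)&:=\{\lambda\in\CC \mid \det P(\lambda)=0\},\\
W(P)&:=\{\lambda\in\CC \mid x^*P(\lambda)x=0 \text{ for some unit vector } x\in\CC^n\}.
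\end{align*}
Li and Rodman \cite{LR} showed that the compact set $W(P)$, which contains $\sigma(P)$, has at most $d$ connected components. We say that $P$ is \emph{separated} if there are exactly $d$ of them, $W_1,\dots,W_d$. By a theorem of Lyubich \cite{Lyubich}, this is the same as requiring that $x^*P(\lambda)x$ have $d$ distinct roots for every $x\ne0$.

Let $P$ be separated. For $S\subset[d]:=\{1,\dots,d\}$ put $W_S:=\bigcup_{j\in S}W_j$. We call $S$ \emph{admissible} if
$$P=UV \quad\text{with } U,V \text{ monic},\quad \sigma(V)\subset W_S,\quad \sigma(U)\cap W_S=\emptyset .$$
The factor $V$ is then unique and has degree $|S|$. It is the \emph{spectral divisor} $V_S$.

The classical separated polynomials are the hyperbolic ones, for which the roots of $x^*P(\lambda)x$ are real and distinct. They originate in Duffin's overdamped systems \cite{Duffin}, and they admit a factorization \eqref{eq:linear} in every degree \cite[\S31]{Markus}. For complex roots, the theorems of Markus and Matsaev \cite[\S26]{Markus} provide a spectral divisor in two situations: when a circle separates $W_S$ from the other components, and when $S$ or its complement has one element. The second gives \eqref{eq:linear} for $d\le3$. Markus and Rodman \cite{MR} studied factorization under the hypothesis that $P$ is separated. On the negative side, a positive matrix function on a non-circular contour need not have a Wiener--Hopf factorization \cite{MM}. That result concerns one prescribed contour, whereas in \eqref{eq:linear} the eigenvalues may be distributed among the factors in any way.

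Le, Lee, Lim and Pham \cite{LLLP} recently studied the stability of the numerical range and of the Jordan pairs of monic families $P_u$. Being separated is stable under perturbation, while the Jordan structure is not, and it is the Jordan structure that can obstruct \eqref{eq:linear}. This leads to the following question, for which we know of no answer in the literature: \textit{Is every separated matrix polynomial a product of linear factors, whatever its Jordan structure?} More generally, \textit{which divisors does separation force?}

We prove the following statements, in which the matrix size is not restricted.
\begin{enumerate}
\item[(i)] Every separated polynomial of degree $d$ has a factorization \eqref{eq:linear} if and only if $d\le3$. There is a separated quartic with no monic divisor of degree two (Theorem~\ref{thm:main}).
\item[(ii)] Let $\cF$ be any family of subsets of $[m]$ containing those of size $0,1,m-1,m$. For some $d\ge m$ there is a separated polynomial of degree $d$ whose monic right divisors are exactly the $V_S$ with $S\cap[m]\in\cF$. The condition on $\cF$ is also necessary (Theorem~\ref{thm:universal}).
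\item[(iii)] For every $N$ there is a separated polynomial each of whose factorizations into monic factors contains a factor of degree at least $N$ (Corollary~\ref{cor:gap}).
\item[(iv)] For each $d\ge4$ there is an affine family $P_u$ of degree $d$, separated near $u=0$, whose linear factors exist for small $u\ne0$ but blow up as $u\to0$, however they are chosen (Corollary~\ref{cor:blowup}).
\end{enumerate}

Section~\ref{sec:prelim} collects known facts, including the case $d\le3$. Section~\ref{sec:quartic} constructs a quartic whose four components lie in the faces of a regular spherical tetrahedron and for which no pair is admissible. In Section~\ref{sec:rigid} we show how to remove all non-spectral divisors of a separated polynomial, keeping its degree and its admissible sets. Section~\ref{sec:main} contains the proofs of (i)--(iv).

\begin{remark}
A monic polynomial whose elementary divisors have degree at most two always has a factorization \eqref{eq:linear} \cite{Krupnik}. So every counterexample has long Jordan chains, and its size is at least three. We do not estimate the sizes of our counterexamples, nor the degree $d$ in (ii). We also do not decide whether, for a given $d\ge5$, the divisors of all the degrees $2,\dots,d-2$ can be absent at once.
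\end{remark}

\subsection*{Notation}
We write $\re A:=(A+A^*)/2$, and $A>0$ (resp., $A\ge0$) if $A$ is positive definite (resp., semidefinite). The space of scalar polynomials of degree at most $k$ is $\cP_k$. Identifying a scalar polynomial with its coefficient vector, we regard the \emph{joint numerical range} as the set of monic polynomials
$$JW(P):=\{x^*P(\lambda)x \mid x^*x=1\}.$$
Its convex hull is $K(P)$. Roots and eigenvalues are counted with multiplicity, and $P$ has \emph{simple spectrum} if it has $dn$ distinct eigenvalues.

\section{Preliminaries on divisors and numerical ranges}\label{sec:prelim}

\subsection{Monic divisors}

Let $C$ be the companion matrix of $P$, acting on $(\CC^n)^d$. Let $\pi_k$ be the projection onto the first $k$ blocks and put $X:=\pi_1$, so that $\pi_k=\col(XC^i)_{i=0}^{k-1}$. The eigenvectors of $C$ are the vectors $\nu_d(\alpha)\otimes v$ with $P(\alpha)v=0$ and $v\neq0$, where $\nu_k(\alpha):=(1,\alpha,\dots,\alpha^{k-1})^T$. We use two standard facts from \cite[Chapters 2 and 3]{GLR}.

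\begin{proposition}\label{prop:GLR}
\begin{enumerate}
\item[(i)] Let $Y\in\CC^{n\times dn}$ and $T\in\CC^{dn\times dn}$, and suppose that $\Theta:=\col(YT^i)_{i=0}^{d-1}$ is invertible. Then $\Theta T\Theta^{-1}$ is the companion matrix of a monic polynomial of degree $d$, which depends continuously on $(Y,T)$.
\item[(ii)] If $V$ is a monic right divisor of $P$ of degree $k$, there is a $C$-invariant subspace $M$ such that $\pi_k\colon M\to\CC^{kn}$ is bijective and $\det V$ is the characteristic polynomial of $C|_M$. Conversely, every $C$-invariant subspace on which $\pi_k$ is bijective arises in this way.
\end{enumerate}
\end{proposition}

By (i), the eigenvalues and eigenvectors of a polynomial with simple spectrum can be perturbed independently.

For $A\subset\CC$, let $M_A$ be the sum of the root subspaces of $C$ for the eigenvalues in $A$.

\begin{definition}
The set $A$ \emph{splits $P$ in degree $k$} if $\pi_k\colon M_A\to\CC^{kn}$ is bijective. Equivalently, by Proposition~\ref{prop:GLR}(ii), $P=UV$ with $U,V$ monic, $\deg V=k$, $\sigma(V)\subset A$ and $\sigma(U)\cap A=\emptyset$.
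\end{definition}

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(i)] A set $A$ splits a direct sum in degree $k$ if and only if it splits each summand in degree $k$.
\item[(ii)] The same is true for a block upper triangular polynomial and its diagonal blocks, provided that each diagonal block, of size $n'$ say, has exactly $kn'$ eigenvalues in $A$.
\item[(iii)] Let $p$ be a monic scalar polynomial with simple roots. Then $A$ splits $pP$ in some degree if and only if it splits $P$ in some degree.
\item[(iv)] If $A\subset A'$ split $P$, with factorizations $P=UV=U'V'$, then $V$ is a right divisor of $V'$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the map $\pi_k|_{M_A}$ is the direct sum of the corresponding maps of the summands. In (ii) it is block triangular, with the corresponding maps as square diagonal blocks.

For (iii), write $p=p_1p_2$, where $p_1$ collects the roots in $A$. A splitting $P=UV$ gives $pP=(p_2U)(p_1V)$. Conversely, let $pP=UV$ be a splitting. At a root of $p_1$ the matrix $U$ is invertible, so $V$ vanishes. Thus $p_1$ divides $V$, and likewise $p_2$ divides $U$. Cancelling gives a splitting of $P$.

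In (iv), the poles of $V'V^{-1}=U'^{-1}U$ lie both in $A$ and outside $A'$, so this function is a polynomial.
\end{proof}

\subsection{Separated matrix polynomials}

\begin{lemma}\label{lem:sep}
Let $P$ be monic of degree $d$ and size $n$. Let $O_1,\dots,O_d$ be disjoint open sets which cover $W(P)$ and each of which meets $W(P)$.
\begin{enumerate}
\item[(i)] $P$ is separated, with components $W_j=W(P)\cap O_j$. Each $W_j$ contains exactly one root of every $p\in K(P)$, and exactly $n$ eigenvalues of $P$.
\item[(ii)] There is a convex open neighborhood $\cN$ of $K(P)$, in the space of monic polynomials of degree $d$, such that every $P'$ of any size with $JW(P')\subset\cN$ is separated, with one component in each $O_j$.
\item[(iii)] A set that is admissible for $P$ is admissible for all nearby polynomials of the same size.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Toeplitz--Hausdorff theorem, $\{p(\lambda)\mid p\in K(P)\}$ is the numerical range of the matrix $P(\lambda)$. So $W(P)$ is the set of all roots of members of $K(P)$. The number of roots in $O_j$ is locally constant on the connected set $K(P)$ and is somewhere positive. Hence it equals one for every $j$, and $W(P)\cap O_j$ is a continuous image of $K(P)$. For $p\in K(P)$ and $0\le t\le1$, the spectrum of $(1-t)P+tpI$ stays in $W(P)$. This gives the number of eigenvalues and proves (i).

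The monic polynomials with one root in each $O_j$ form an open set containing the compact convex set $K(P)$, so (ii) follows from (i). Finally, (iii) holds because the Riesz projection onto $M_{W_S}$ depends continuously on $P$.
\end{proof}

The lemma applies to every separated $P$, with $O_j$ a small neighborhood of $W_j$. In the situations (ii) and (iii) we always number the components by the sets $O_j$.

\begin{lemma}\label{lem:jordan}
Each component $W_j$ of the numerical range of a separated polynomial has arbitrarily small neighborhoods that are Jordan domains with analytic boundary.
\end{lemma}

\begin{proof}
Let $\lambda_j\colon K(P)\to W_j$ assign to $p$ its root in $W_j$. This is a continuous surjection of compact sets, and its fibers are convex. For $a\notin W_j$, a continuous logarithm of $\lambda_j-a$ on $K(P)$ is constant on the fibers. Hence $\lambda-a$ has a continuous logarithm on $W_j$. By Borsuk's criterion \cite[Chapter IV]{Burckel}, this means that $a$ lies in the unbounded component of $\CC\setminus W_j$. So the continuum $W_j$ has connected complement. Now use the level curves of its exterior Riemann map, or circles if it is a point.
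\end{proof}

\begin{lemma}\label{lem:phase}
Let $F$ be a continuous matrix function on a compact set $E$, with $x^*F(z)x\ne0$ for all $z\in E$ and $x\ne0$. Suppose that $x_0^*Fx_0$ has a continuous argument $\vartheta$ on $E$ for some $x_0\neq 0$. Then there is a continuous $\theta\colon E\to\mathbb R$ with $\re(e^{i\theta}F)>0$ on $E$, and $\theta=-\vartheta$ wherever $F=I$.
\end{lemma}

\begin{proof}
The numerical range of $F(z)$ is compact, convex and omits $0$. The branch of the argument on it determined by $\vartheta(z)$ fills an interval $[\beta_-(z),\beta_+(z)]$ of length less than $\pi$, whose endpoints are continuous in $z$. Take $\theta:=-(\beta_-+\beta_+)/2$.
\end{proof}

\subsection{The divisors of degree one and $d-1$}

The next result is the Markus--Matsaev theorem in our setting (see \cite[\S26]{Markus} and compare \cite{MR}). We include a proof for completeness.

\begin{proposition}\label{prop:one}
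If $P$ is separated of degree $d$, then $\{j\}$ and $[d]\setminus\{j\}$ are admissible for every $j$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:jordan}, there is a univalent function $\varphi$ on a neighborhood of the closed unit disc which maps the open disc onto a neighborhood of $W_j$ whose closure misses the other components. Each function $x^*P(\varphi(z))x$, $x\neq0$, has one zero in the disc, so Lemma~\ref{lem:phase} applies to $\bar zP(\varphi(z))$ on the unit circle. Approximating $\theta$ by a trigonometric polynomial, we find a polynomial $\psi$ with
$$\re\big(\bar ze^{\psi(z)}P(\varphi(z))\big)>0\quad\text{for } |z|=1 .$$

Let $\xi\in M_{W_j}$ satisfy $X\xi=0$, and put $g(\lambda):=X(\lambda I-C)^{-1}\xi$. The poles of $g$ lie in $W_j$, its residues add up to $X\xi=0$, and $Pg$ is a polynomial. Let $y$ be the sum of the principal parts of $g(\varphi(z))\varphi'(z)$ in the disc. Then $y(z)=O(z^{-2})$ at infinity, and $P(\varphi)y$ is holomorphic on the closed disc. Since $zy$ has only negative Fourier modes,
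$$\int_{|z|=1}y^*\,\bar ze^{\psi}P(\varphi)\,y\,|dz|=0 .$$
Hence $y=0$, so $g=0$ and $\xi=0$. As $\dim M_{W_j}=n$, the set $\{j\}$ is admissible. Applying this to $P^T$, which has the same numerical range, and transposing, we see that $[d]\setminus\{j\}$ is admissible.
\end{proof}

\section{A separated quartic without admissible pairs}\label{sec:quartic}

We work with rational matrix functions on the Riemann sphere whose real part is positive on the edges of a tetrahedron. At the end, a vertex is sent to infinity. The functions will be Hermitian at this vertex, which allows us to make the resulting polynomials monic.

\subsection{The tetrahedral partition of the sphere}

Throughout this section,
$$c:=2\sqrt3\,i,\qquad q(z):=z^4+cz^2+1,\qquad r:=\sqrt{2-\sqrt3},\qquad \cR:=\cP_4/q .$$
The roots of $q$ are $a_1=-a_2=r^{-1}e^{-i\pi/4}$ and $a_3=-a_4=re^{i\pi/4}$. The stereographic map $z\mapsto(2\re z,2\im z,|z|^2-1)/(|z|^2+1)$ sends them to
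$$\tfrac1{\sqrt3}(1,-1,1),\quad \tfrac1{\sqrt3}(-1,1,1),\quad \tfrac1{\sqrt3}(1,1,-1),\quad \tfrac1{\sqrt3}(-1,-1,-1).$$
Let $\Omega_j$ consist of the points of the sphere that are strictly nearer to $a_j$ than to the other three roots. The $\Omega_j$ are the open faces of a regular spherical tetrahedron, and $\Omega_j$ contains the open octant in which $a_j$ lies. Therefore
\begin{equation}\label{eq:octants}
\{|z|>1,\ \im z^2<0\}\subset\Omega_1\cup\Omega_2,\qquad \{|z|<1,\ \im z^2>0\}\subset\Omega_3\cup\Omega_4 .
\end{equation}

The complement $\Gamma$ of the faces consists of six edges, whose midpoints are $0$, $\infty$ and the four points of
$$\Sigma:=\{1,i,-1,-i\}.$$
The edge through $0$ is $\Gamma_0:=\{te^{-i\pi/4}\mid -r\le t\le r\}$. The rotation $z\mapsto(1+iz)/(1-iz)$ permutes the $a_j$ and maps $\Gamma_0$ onto the edge through $1$,
$$\Gamma_1:=\Big\{\frac{1+\zeta}{1-\zeta}\ \Big|\ \zeta=te^{i\pi/4},\ -r\le t\le r\Big\}.$$
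The other four edges are images of $\Gamma_0$ and $\Gamma_1$ under the group generated by
\begin{equation}\label{eq:sym}
z\mapsto-z,\qquad z\mapsto1/z,\qquad z\mapsto i\bar z .
\end{equation}
We single out the vertex $z_0:=re^{-i\pi/4}\in\Gamma$, which is antipodal to $a_2$.

\subsection{A semidefinite model of size two}

Define
$$f_1:=\frac{2z+cz^3}{q},\qquad f_2:=\frac{cz+2z^3}{q},\qquad b:=\frac{2iz^2-\sqrt3(z^4+1)}{q},$$
and, for real $\kappa$,
$$F:=\begin{pmatrix}1+\kappa b&f_1\\ f_2&1-\kappa b\end{pmatrix},\qquad g:=\begin{pmatrix}z\\-1\end{pmatrix},\qquad h:=\begin{pmatrix}z\\1\end{pmatrix}.$$
Direct multiplication gives
\begin{equation}\label{eq:Fg}
Fg=\tau h,\qquad g^*h=|z|^2-1,
\end{equation}
where
$$\tau:=\frac sq,\qquad s:=z^4-1+\kappa qb=(1-\sqrt3\kappa)z^4+2i\kappa z^2-(1+\sqrt3\kappa).$$
Also $b(\pm1)=i$ and $b(\pm i)=-i$. In particular, $\tau=\pm i\kappa$ on $\Sigma$.

\begin{lemma}\label{lem:model}
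For all sufficiently small real $\kappa\ne0$ the following hold.
\begin{enumerate}
\item[(i)] $F(z_0)$ is Hermitian.
\item[(ii)] $\re F>0$ on $\Gamma\setminus\Sigma$. For $\mu\in\Sigma$ we have $\re F(\mu)\ge0$, with kernel $\CC g(\mu)$.
\item[(iii)] The polynomial $s$ has four distinct roots, different from the $a_j$. They lie in $\Omega_1\cup\Omega_2$ if $\kappa>0$, and in $\Omega_3\cup\Omega_4$ if $\kappa<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w:=(f_1+\bar f_2)/2$ and $\Delta:=1+2\sqrt3t^2-t^4$. The matrix $\re F$ has trace $2$, and
\begin{equation}\label{eq:det}
\det\re F=1-|w|^2-\kappa^2(\re b)^2 .
\end{equation}
The maps \eqref{eq:sym} change $w$ into $-w$, $\bar w$ and $i\bar w$, respectively. So it is enough to estimate $|w|$ on $\Gamma_0$ and $\Gamma_1$.

For $z=te^{-i\pi/4}\in\Gamma_0$ we have $q=\Delta$, the value of $b$ is real, and
$$f_1=\frac{z(2+2\sqrt3t^2)}{\Delta},\qquad f_2=\frac{\bar z(2\sqrt3-2t^2)}{\Delta}.$$
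At $t=r$ both expressions in parentheses equal $4\sqrt3-4$, which proves (i). Since $(\sqrt3-1)|t|+t^2<1$ for $|t|\le r$,
\begin{align*}
\Delta(1-|w|)&=1-(1+\sqrt3)|t|+t^2\big(2\sqrt3-(\sqrt3-1)|t|-t^2\big)\\
&\ge1-(1+\sqrt3)|t|+(2\sqrt3-1)t^2 .
\end{align*}
The last quadratic has discriminant $8-6\sqrt3<0$. Thus $|w|<1$ on $\Gamma_0$.

For $z=(1+\zeta)/(1-\zeta)$, the relations $c^2=-12$ and $(c-2)/(c+2)=e^{i\pi/3}$ give
$$f_1=\frac{1-\zeta^4+2\beta}{1-c\zeta^2+\zeta^4},\qquad f_2=\frac{1-\zeta^4-2\beta}{1-c\zeta^2+\zeta^4},\qquad \beta:=e^{i\pi/3}\zeta(1-\zeta^2).$$
On $\Gamma_1$, where $\zeta=te^{i\pi/4}$, it follows that
$$w=\frac{1+t^4+2i\im\beta}{\Delta},\qquad \im\beta=t\cos\frac\pi{12}+t^3\sin\frac\pi{12}.$$
Consequently, as $t^2<1/3$,
\begin{align*}
\Delta^2(1-|w|^2)&=t^2\big(4\sqrt3+8t^2-4\sqrt3t^4\big)-t^2\big(2+\sqrt3+2t^2+(2-\sqrt3)t^4\big)\\
&=t^2\big(3\sqrt3-2+6t^2-(3\sqrt3+2)t^4\big)\ \ge\ 2t^2 .
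\end{align*}

Hence, on all of $\Gamma$, the function $1-|w|^2$ is at least a positive multiple of the squared spherical distance to $\Sigma$. The function $\re b$ is smooth near $\Gamma$ and vanishes on $\Sigma$. So, for small $\kappa$, \eqref{eq:det} is positive on $\Gamma\setminus\Sigma$ and nonnegative on $\Sigma$. By \eqref{eq:Fg}, $g^*Fg=0$ on $\Sigma$. This proves (ii).

The roots of $s$ tend to the points of $\Sigma$ as $\kappa\to0$, and they satisfy
$$z^2=\frac{-i\kappa\pm\sqrt{1-4\kappa^2}}{1-\sqrt3\kappa},\qquad |z|^4=\frac{1+\sqrt3\kappa}{1-\sqrt3\kappa}.$$
Now (iii) follows from \eqref{eq:octants}.
\end{proof}

\subsection{A definite model of size three}

One more dimension allows us to make the real part strictly positive while keeping a relation like \eqref{eq:Fg}.

\begin{proposition}\label{prop:three}
Let $S=\{1,2\}$ or $S=\{3,4\}$. There exist $\Phi\in\cR^{3\times3}$ and a nonzero $y\in\cP_2^{\,3}$ such that
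\begin{enumerate}
\item[(i)] $\re\Phi>0$ on $\Gamma$, and $\Phi(z_0)$ is Hermitian;
\item[(ii)] the vector polynomial $q\Phi y$ vanishes at five distinct finite points of $\bigcup_{j\in S}\Omega_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\kappa$ as in Lemma~\ref{lem:model}, with the sign that places the roots of $s$ in $\bigcup_{j\in S}\Omega_j$. Let $a:=a_j$ for some $j\in S$, and put $q_1:=q/(z-a)$. We shall use the following observation.
\begin{itemize}
\item[$(*)$] If $f\in\cP_5/q$ and a constant row $e$ satisfy $e\,g(z_0)=f(z_0)$, then there is a row $R\in\cR^{1\times2}$ with $Rg=f$ and $R(z_0)=e$.
\end{itemize}
Indeed, write $qf=zp_1-p_2$ with $p_1,p_2\in\cP_4$, and add to $(p_1,p_2)/q$ a suitable constant multiple of $(1,z)/q$.

First choose $h_1\in\cP_1^{\,2}$ and $\ell\in\CC$ such that
\begin{equation}\label{eq:interp}
g(\mu)^*h_1(\mu)+\frac{\ell}{\bar\mu-\bar a}=\frac{1+|\mu-a|^{-2}}{\tau(\mu)}\quad\text{for all }\mu\in\Sigma .
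\end{equation}
This is possible because, on the unit circle, the left side has the form
$$\frac{(1-\bar az)p(z)+\ell z^2}{z(1-\bar az)}$$
with $p\in\cP_2$ arbitrary, and these numerators fill $\cP_3$.

Put $f:=\tau\ell-1/(z-a)\in\cP_4/q$. Next choose a column $B\in(\cP_3/q_1)^2\subset\cR^2$ with
\begin{equation}\label{eq:B}
g^*B=-\bar f\ \text{ on }\Sigma,\qquad g^*B=\bar f\ \text{ at }z_0 .
\end{equation}
The four conditions on $\Sigma$ are met by interpolation in one entry. The fifth is then met by adding a multiple of $h/q_1$, since $g^*h$ vanishes on $\Sigma$ but not at $z_0$. By $(*)$ there is a row $L\in\cR^{1\times2}$ with
$$Lg=f,\qquad L(z_0)=B(z_0)^* .$$

Since $\tau(z_0)\ne0$, we can choose $\gamma\in\CC$ so that
$$y_1:=\tau(h_1+\gamma h)-\frac{B}{z-a}\ \in(\cP_5/q)^2$$
satisfies $g^*y_1=0$ at $z_0$. At that point the Hermitian matrix $(y_1g^*+gy_1^*)/(g^*g)$ maps $g$ to $y_1$. Applying $(*)$ to its rows, we obtain $E\in\cR^{2\times2}$ with $Eg=y_1$ and $E(z_0)$ Hermitian.

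Now set
$$G:=\begin{pmatrix}E&B\\L&1\end{pmatrix},\qquad \Phi:=\begin{pmatrix}F&0\\0&0\end{pmatrix}+\varepsilon G,\qquad y:=\begin{pmatrix}(z-a)g\\1\end{pmatrix},$$
with $\varepsilon>0$. Then $\Phi(z_0)$ is Hermitian, and
$$q\Phi y=(z-a)\,s\cdot\begin{pmatrix}h+\varepsilon(h_1+\gamma h)\\ \varepsilon\ell\end{pmatrix}.$$
This proves (ii).

It remains to check positivity. On $\Gamma$ we have $\re(F\oplus0)\ge0$. Its kernel is spanned by the third coordinate vector $e_3$ on $\Gamma\setminus\Sigma$, and by $(g,0)$ and $e_3$ on $\Sigma$. We claim that $\re G$ is positive definite on this kernel. Its value on $e_3$ is $1$. At $\mu\in\Sigma$ the mixed term is $(Lg+\overline{g^*B})/2=0$ by \eqref{eq:B}, while
$$g^*Eg=\tau g^*h_1+\frac{\bar f}{\mu-a}=\tau g^*h_1+\frac{\overline{\tau\ell}}{\mu-a}-\frac1{|\mu-a|^2}$$
has real part $1$ by \eqref{eq:interp}. This proves the claim. By compactness of the product of $\Gamma$ and the unit sphere of $\CC^3$, we get $\re\Phi>0$ on $\Gamma$ for all small $\varepsilon>0$.
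\end{proof}

\begin{theorem}\label{thm:quartic}
There is a separated quartic of size $3$ with an inadmissible pair. There is a separated quartic of size $18$ for which all six pairs are inadmissible.
\end{theorem}

\begin{proof}
Use the coordinate $\lambda:=(z-a_2)/(z-z_0)$, so that $z=(z_0\lambda-a_2)/(\lambda-1)$, and keep the names $\Gamma$ and $\Omega_j$ for the images of these sets. With $\omega:=e^{2\pi i/3}$, the map $\lambda\mapsto\omega\lambda$ is a rotation of the tetrahedron about the axis through $z_0$ and $a_2$. It preserves $\Gamma$ and $\Omega_2$, and it permutes $\Omega_1,\Omega_3,\Omega_4$ cyclically. Let $\hat q$ be the monic quartic whose roots are the images of the $a_j$. It is a constant multiple of $(\lambda-1)^4q(z)$, and $\hat q(\omega\lambda)=\omega\hat q(\lambda)$.

For $S$, $\Phi$, $y$ as in Proposition~\ref{prop:three}, the matrix $H:=\Phi(z_0)$ is positive definite. Put
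$$Q_S(\lambda):=\hat q(\lambda)H^{-1/2}\Phi(z)H^{-1/2},\qquad \hat y(\lambda):=(\lambda-1)^2H^{1/2}y(z).$$
Then $\hat y$ is a nonzero vector polynomial of degree at most two, and $Q=Q_S$ is a monic quartic satisfying
\begin{equation}\label{eq:accretive}
\re(Q/\hat q)>0\quad\text{on }\Gamma .
\end{equation}

Any monic quartic $Q$ with this property is separated, with $W_j\subset\Omega_j$. Indeed, for a unit vector $x$, no polynomial on the segment from $\hat q$ to $x^*Qx$ vanishes on $\Gamma$. So $x^*Qx$ has one root in each $\Omega_j$, and Lemma~\ref{lem:sep} applies.

Suppose that $S$ is admissible for $Q_S$, with $Q_S=UV$. Then $U$ is invertible on $\bigcup_{j\in S}\Omega_j$, so $V\hat y$ has five zeros. But $V$ is monic of degree two, so $V\hat y$ is nonzero and has degree at most four. This is a contradiction.

The six monic quartics $\omega^{-k}Q_S(\omega^k\lambda)$, with $k=0,1,2$ and $S=\{1,2\},\{3,4\}$, all satisfy \eqref{eq:accretive}. Every pair in $[4]$ is inadmissible for one of them. Their direct sum also satisfies \eqref{eq:accretive}, and by Lemma~\ref{lem:split}(i) it has no admissible pair.
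\end{proof}

\section{Removal of the non-spectral divisors}\label{sec:rigid}

Theorem~\ref{thm:quartic} does not yet exclude \eqref{eq:linear}, since a divisor may take only some of the eigenvalues in a component. In this section we remove all such divisors.

\subsection{Isolating one inadmissible set}

\begin{lemma}\label{lem:irred}
For $n\ge2$ and $k\ge1$, the polynomial
$$D:=\det\big[\nu_k(\alpha_1)\otimes v_1,\ \dots,\ \nu_k(\alpha_{kn})\otimes v_{kn}\big]$$
in the variables $\alpha_i\in\CC$ and $v_i\in\CC^n$ is irreducible.
\end{lemma}

\begin{proof}
Suppose that at most one pair of the $\alpha_i$ coincide. Divide the indices into $n$ groups of size $k$, with distinct $\alpha_i$ within each group, and let $v_i$ be the $l$th coordinate vector on the $l$th group. Up to sign, $D$ is then a product of nonzero Vandermonde determinants. The excluded values of $(\alpha_i)$ contain no hypersurface. Hence $D\ne0$, and $D$ has no nonconstant factor depending on the $\alpha_i$ alone.

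Since $D$ is linear in each $v_i$, each $v_i$ occurs in exactly one irreducible factor, and linearly. This defines a partition of the indices. Permuting the pairs $(\alpha_i,v_i)$ changes $D$ only by a sign, so the partition has either one class or only one-element classes. The simultaneous action of $SL_n(\CC)$ on the $v_i$ fixes $D$. It fixes each irreducible factor too, because this group has no nontrivial characters. A nonzero linear form in one vector is not invariant when $n\ge2$. So there is only one class.
\end{proof}

\begin{lemma}\label{lem:isolate}
Let $Q$ be separated and let $S$ be inadmissible for $Q$. Arbitrarily near $Q$ there is a monic polynomial of the same degree and size, with simple spectrum, for which $S$ is the only inadmissible set.
\end{lemma}

\begin{proof}
The size $n$ is at least two, as all sets are admissible for scalar polynomials. Put $k:=|S|\ge1$. Let $C$ be the companion matrix of $Q$, let $M:=M_{W_S}$, and let $M'$ be the complementary spectral subspace. There is a nonzero $\xi\in M$ with $XC^i\xi=0$ for $0\le i<k$. The vectors $\xi,\dots,C^{k-1}\xi$ are independent. Otherwise their span would be a $C$-invariant subspace of $\ker X$, which forces $\xi=\pi_d\xi=0$.

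Consider the affine space of operators $T$ that leave $M$ and $M'$ invariant and satisfy $TC^i\xi=C^{i+1}\xi$ for $0\le i<k-1$. It contains $C$. It also contains an operator with distinct eigenvalues, namely a suitable direct sum of a $k\times k$ companion matrix and a diagonal matrix. So operators with distinct eigenvalues are dense in it. For such a $T$ near $C$, the pair $(X,T)$ defines, by Proposition~\ref{prop:GLR}(i), a polynomial near $Q$ with simple spectrum. The spectral subspace of $T$ belonging to $S$ is still $M$, and $XT^i\xi=0$ for $i<k$. Thus $S$ remains inadmissible.

We may therefore assume that $Q$ has simple spectrum, and vary its eigenpairs $(\alpha_i,v_i)$ freely. A nonempty set $S'$ is inadmissible exactly when $D_{S'}=0$, where $D_{S'}$ is the determinant of Lemma~\ref{lem:irred} formed from the $|S'|n$ eigenpairs belonging to $S'$. The polynomials $D_{S'}$ are irreducible, and no two are proportional because they involve different variables. Hence the points at which no other $D_{S'}$ vanishes are dense, in the usual topology, in the irreducible hypersurface $\{D_S=0\}$.
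\end{proof}

\subsection{Coupling of Jordan chains}

\begin{theorem}\label{thm:rigid}
Let $Q$ be separated of degree $d$, and let $\cN$ be a neighborhood of $K(Q)$. There is a separated polynomial $P$ of degree $d$, in general of larger size, such that $JW(P)\subset\cN$, the polynomials $P$ and $Q$ have the same admissible sets, and every monic right divisor of $P$ is a spectral divisor $V_S$.
\end{theorem}

\begin{proof}
Choose open neighborhoods $O_j$ of the components of $W(Q)$ at positive distances from each other, and put $O_S:=\bigcup_{j\in S}O_j$. Shrinking $\cN$, we assume that it is as in Lemma~\ref{lem:sep}(ii). Call a monic polynomial of degree $d$ \emph{close} if its joint numerical range lies in $\cN$. Direct sums and small perturbations of close polynomials are close.

Let $R_1,\dots,R_L$ be given by Claim~\ref{claim:exchange} below, with common size $\rho$ and common simple spectrum $\Lambda$. For $l<L$ choose a constant matrix $E_l$ such that
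\begin{equation}\label{eq:generic}
w^*E_lv\ne0\quad\text{whenever } \alpha\in\Lambda,\ \ w^*R_l(\alpha)=0,\ \ R_{l+1}(\alpha)v=0,\ \ v,w\ne0 .
\end{equation}
The kernels involved are one-dimensional, so $E_l$ only has to avoid finitely many hyperplanes. For small $\varepsilon>0$ the polynomial
$$P:=\begin{pmatrix}R_1&\varepsilon E_1&&\\&R_2&\ddots&\\&&\ddots&\varepsilon E_{L-1}\\&&&R_L\end{pmatrix}$$
is close. By Lemma~\ref{lem:split}(ii), every set admissible for $Q$ is admissible for $P$.

Let $\alpha\in\Lambda$, and let $(y_1,\dots,y_L)$ be a nonzero vector in $\ker P(\alpha)$. If its last nonzero block were $y_{l+1}$ with $l\ge1$, we would have $R_{l+1}(\alpha)y_{l+1}=0$ and $R_l(\alpha)y_l+\varepsilon E_ly_{l+1}=0$, contrary to \eqref{eq:generic}. So all eigenvectors of $P$ lie in the first block.

Now let $V$ be a monic right divisor of $P$ of degree $k$. Let $M$ be the corresponding invariant subspace of the companion matrix, and put $A:=\sigma(V)\subset\Lambda$. For each $\alpha\in A$, the space $M$ contains an eigenvector $\nu_d(\alpha)\otimes(v_\alpha,0,\dots,0)$. These eigenvectors are independent, hence so are their images under $\pi_k$. The images lie in a space of dimension $k\rho$, so $|A|\le k\rho$. Each eigenvalue of $P$ has multiplicity $L$, and therefore
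$$k\rho L=\dim M\le\dim M_A=|A|L\le k\rho L .$$
Thus $M=M_A$ and $|A|=k\rho$. By Lemma~\ref{lem:split}(ii), $A$ splits every $R_l$ in degree $k$. Claim~\ref{claim:exchange} then gives $A=\Lambda\cap O_S$ with $S$ admissible for $Q$, and so $V=V_S$. In particular, $P$ has no further admissible sets.
\end{proof}

\begin{claim}\label{claim:exchange}
There are close polynomials $R_1,\dots,R_L$, of the same size and with the same simple spectrum $\Lambda$, such that a set $A\subset\Lambda$ splits all of them in a common degree if and only if $A=\Lambda\cap O_S$ with $S$ admissible for $Q$.
\end{claim}

\begin{proof}
We first find a close polynomial $R$ with simple spectrum and with the same admissible sets as $Q$. If all sets are admissible, any member of $K(Q)$ will do. Otherwise apply Lemma~\ref{lem:isolate} to each inadmissible set, make the resulting spectra disjoint by small translations of $\lambda$, and take the direct sum.

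Choose $\delta>0$ smaller than the distances between the $O_j$, and so small that:
\begin{enumerate}
\item[(a)] moving one eigenvalue of $R$ by less than $\delta$, with all eigenvectors fixed, gives a close polynomial for which the admissible sets of $R$ remain admissible;
\item[(b)] moving each root of a member of $JW(R)$ by less than $2\delta$ gives a member of $\cN$.
\end{enumerate}
Take finitely many members of $JW(R)$ such that every point of $W(R)$ is at distance less than $\delta/4$ from one of their roots. Move these roots by less than $\delta/4$ so that they become distinct and avoid $\sigma(R)$. Call the resulting scalar polynomials $p_1,\dots,p_N$. Then
$$R_1:=R\oplus p_1\oplus\cdots\oplus p_N$$
is close and has simple spectrum $\Lambda$.

Join $\alpha,\beta\in\Lambda$ by an edge if $|\alpha-\beta|<\delta$ and they belong to different summands. No edge joins two different sets $O_j$. Moreover, each $\Lambda\cap O_j$ is connected in this graph. To see this, consider the open discs of radius $\delta/2$ about the roots of the $p_i$ in $O_j$. They cover the connected set $W(R)\cap O_j$ and each of them meets it, so their intersection graph is connected. Their centers belong to different summands, and every eigenvalue of $R$ in $O_j$ lies in one of them.

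For each edge $\{\alpha,\beta\}$, modify $R_1$ by exchanging the two eigenvalues: in the summand containing $\alpha$ replace $\alpha$ by $\beta$, and vice versa, keeping all eigenvectors. Let $R_2,\dots,R_L$ be the polynomials obtained. They have spectrum $\Lambda$. By (a) and (b) they are close, and each set admissible for $Q$ is admissible for all of them.

Conversely, let $A\subset\Lambda$ split every $R_l$ in degree $k$. By Lemma~\ref{lem:split}(i), each summand of size $n'$ of each $R_l$ has exactly $kn'$ eigenvalues in $A$. For an edge $\{\alpha,\beta\}$, compare the summand containing $\alpha$ before and after the exchange. We find that $\alpha\in A$ if and only if $\beta\in A$. Hence $A=\Lambda\cap O_S$ for some $S$. Since $A$ splits $R$, the set $S$ is admissible for $Q$.
\end{proof}

\section{Factorization of separated matrix polynomials}\label{sec:main}

\subsection{The degrees in which linear factors are forced}

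\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Every separated polynomial of degree $d\le3$ has a factorization \eqref{eq:linear}.
\item[(ii)] For every $d\ge4$ there is a separated polynomial of degree $d$, of some size, which has no factorization \eqref{eq:linear}. For $d=4$ it can be chosen with no monic left or right divisor of degree two.
\end{enumerate}
\end{theorem}

\begin{proof}
If $d\le3$, all subsets of $[d]$ are admissible by Proposition~\ref{prop:one}. By Lemma~\ref{lem:split}(iv), $V_{[k-1]}$ is a right divisor of $V_{[k]}$ for $k=1,\dots,d$, where $V_{[0]}=I$. This gives (i).

Let $d\ge4$, and let $Q$ be the quartic of size $18$ from Theorem~\ref{thm:quartic}. Let $p$ be a monic scalar polynomial of degree $d-4$ with simple roots outside $W(Q)$. Then $pQ$ is separated. Give the components of $W(Q)$ the indices $1,\dots,4$. By Lemma~\ref{lem:split}(iii), no set $S$ with $|S\cap[4]|=2$ is admissible for $pQ$. Let $P$ be obtained from $pQ$ by Theorem~\ref{thm:rigid}.

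Suppose that $P$ has a factorization \eqref{eq:linear}. The product of the last $k$ factors is a spectral divisor $V_{S_k}$ with $|S_k|=k$. The spectra of these products increase with $k$, so $\emptyset=S_0\subset S_1\subset\cdots\subset S_d=[d]$. Then $|S_k\cap[4]|=2$ for some $k$, a contradiction.

For $d=4$, the polynomial $P$ has no monic right divisor of degree two. A monic left divisor of degree two would have one as its cofactor.
\end{proof}

\subsection{The instability of linear factors}

\begin{corollary}\label{cor:blowup}
For every $d\ge4$ there exist a family $P_u$ of monic matrix polynomials of degree $d$, depending affinely on $u\in\CC$, and constants $\delta,c,\alpha>0$ with the following properties. The polynomial $P_u$ is separated for $|u|<\delta$. For $0<|u|<\delta$ it has a factorization \eqref{eq:linear}, and every such factorization satisfies
$$\max_j\|Z_j\|\ge c|u|^{-\alpha}.$$
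\end{corollary}

\begin{proof}
Take $P$ from Theorem~\ref{thm:main}(ii) and a monic $P'$ of the same degree and size with simple spectrum. Put $P_u:=P+u(P'-P)$. For small $u$ this polynomial is separated. The discriminant of $\det P_u$ is a nonzero polynomial in $u$. So for small $u\ne0$ the spectrum is simple, and a factorization exists \cite[Chapter 3]{GLR}.

Let $\chi(t)$ be the infimum of $\max_j\|Z_j\|$ over all factorizations of all $P_u$ with $|u|=t$. Then $\chi(t)\to\infty$ as $t\to0$, since a bounded sequence of factorizations would have a subsequence converging to a factorization of $P$. By the Tarski--Seidenberg theorem, $\chi$ is semialgebraic. Hence $1/\chi$, extended by $0$ at $t=0$, is continuous and semialgebraic on some interval $[0,\delta]$. The {\L}ojasiewicz inequality \cite[\S2.6]{BCR} bounds it by a constant times a positive power of $t$.
\end{proof}

\subsection{Polynomials with prescribed divisors}

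Direct sums of separated polynomials are usually not separated. The next result repairs this by scalar factors. We use the Walsh--Lebesgue theorem \cite[Chapter II]{Gamelin}: if $D\subset\CC$ is compact with connected complement, then every continuous real function on $\partial D$ is a uniform limit of imaginary parts of polynomials.

\begin{proposition}\label{prop:glue}
Let $Q_1,\dots,Q_N$ be separated polynomials of degree $m$, with their components numbered in any way. There is a separated polynomial of some degree $d\ge m$ for which $S\subset[d]$ is admissible if and only if $S\cap[m]$ is admissible for every $Q_t$.
\end{proposition}

\begin{proof}
After translations of $\lambda$, the sets $W(Q_t)$ are pairwise disjoint. By Lemma~\ref{lem:jordan}, we can enclose their $mN$ components in disjoint closed Jordan domains with smooth boundaries. The complement of such domains is connected, so any two can be joined by a thin band that avoids the others. Repeating this, we obtain disjoint closed Jordan domains $D_1,\dots,D_m$ such that the interior of $D_j$ contains the $j$th component of every $W(Q_t)$. Put $D:=\bigcup_jD_j$, and let $E$ be the complement of its interior in the Riemann sphere. Let $q_0$ be a monic scalar polynomial of degree $m$ with one root inside each $D_j$, and put $F_t:=Q_t/q_0$.

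For a unit vector $x$, the rational function $x^*F_tx$ is a product of $m$ fractional linear functions, the $j$th having its zero and pole inside $D_j$. So it has a continuous argument on $E$ that vanishes at infinity. Lemma~\ref{lem:phase} gives a continuous $\theta_t$ on $E$, with $\theta_t(\infty)=0$, and an $\eta>0$ such that
$$\re\big(e^{i\theta}F_t(\lambda)\big)>0\quad\text{whenever }\lambda\in E\text{ and }|\theta-\theta_t(\lambda)|<\eta .$$
Choose a real $\tilde\theta_t\in C_c^\infty(\CC)$ with $|\tilde\theta_t-\theta_t|<\eta$ on $E$, and a polynomial $\psi_t$ with $|\im\psi_t-\theta_t|<\eta$ on $\partial D$. Let $0\le\chi\le1$ be a smooth function that equals $1$ near $D$ and is supported sufficiently near $D$. Then
$$\varphi_t:=\chi\psi_t+i(1-\chi)\tilde\theta_t\in C_c^\infty(\CC)$$
is holomorphic near $D$, and
\begin{equation}\label{eq:rotated}
\re(e^{\varphi_t}F_t)>0\quad\text{on }E .
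\end{equation}

We now replace $e^{\varphi_t}$ by a rational function. Tile the plane by squares of side $h$. Let $\mathcal A$ be the set of centers of those squares that meet the support of some $\bar\partial\varphi_t$. Let $c_{t,a}$ be the integral of $\pi^{-1}\bar\partial\varphi_t$ over the square with center $a$, so that $c_{t,a}=O(h^2)$. Put
$$p_0(\lambda):=\prod_{a\in\mathcal A}(\lambda-a),\qquad p_t(\lambda):=\prod_{a\in\mathcal A}(\lambda-a+c_{t,a}).$$
For small $h$, the discs $B_a:=\{|\lambda-a|<h/4\}$ are disjoint from each other and from $D$, and each contains exactly one root of $p_t$.

The following estimates are uniform for $\lambda$ outside these discs. Since $|\mathcal A|=O(h^{-2})$,
$$\sum_{a\in\mathcal A}|\lambda-a|^{-2}=O\big(h^{-2}\log(1/h)\big).$$
Compare $\sum_ac_{t,a}/(\lambda-a)$ with the Cauchy--Pompeiu integral
$$\varphi_t(\lambda)=\frac1\pi\int_\CC\frac{\bar\partial\varphi_t(\zeta)}{\lambda-\zeta}\,dA(\zeta).$$
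The boundedly many squares with $|\lambda-a|\le2h$ contribute an error $O(h)$, and each other square contributes $O(h^3|\lambda-a|^{-2})$. Also $c_{t,a}/(\lambda-a)=O(h)$, so replacing this term by $\log(1+c_{t,a}/(\lambda-a))$ costs $O(h^4|\lambda-a|^{-2})$. Altogether,
$$p_t/p_0=e^{\varphi_t}\big(1+O(h\log(1/h))\big).$$

Set $P:=p_1Q_1\oplus\cdots\oplus p_NQ_N$, of degree $d:=m+|\mathcal A|$. By \eqref{eq:rotated} and the compactness of $E$, for small $h$ we have $\re\big(P/(p_0q_0)\big)>0$ on $E\setminus\bigcup_aB_a$. Thus $W(P)$ is covered by the interiors of the $D_j$ and the discs $B_a$. Each of these $d$ disjoint open sets contains an eigenvalue of $P$. By Lemma~\ref{lem:sep}, $P$ is separated. Give the component in $D_j$ the index $j$. The description of the admissible sets follows from Lemma~\ref{lem:split}(i) and (iii).
\end{proof}

\begin{theorem}\label{thm:universal}
Let $m\ge1$, and let $\cF$ be a family of subsets of $[m]$. The following are equivalent.
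\begin{enumerate}
\item[(i)] $\cF$ contains all subsets of size $0$, $1$, $m-1$ and $m$.
\item[(ii)] There is a separated polynomial, of some size and some degree $d\ge m$, whose admissible sets are exactly the $S\subset[d]$ with $S\cap[m]\in\cF$, and whose only monic right divisors are the corresponding $V_S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:one}, the sets $\emptyset$, $\{j\}$, $[d]\setminus\{j\}$ and $[d]$ are always admissible. Hence (ii) implies (i).

Assume (i). If $\cF$ contains all subsets, take a scalar polynomial with $m$ distinct roots. Otherwise let $T\subset[m]$ with $T\notin\cF$, so that $2\le|T|\le m-2$. Multiply the quartic of size $18$ from Theorem~\ref{thm:quartic} by a monic scalar polynomial with $m-4$ simple roots outside its numerical range. Number the components so that exactly two of the original four have their indices in $T$. Then $T$ is inadmissible. By Lemma~\ref{lem:isolate}, there is a separated $Q_T$ of degree $m$ for which $T$ is the only inadmissible set. Apply Proposition~\ref{prop:glue} to the polynomials $Q_T$, $T\notin\cF$, and then apply Theorem~\ref{thm:rigid} to the result.
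\end{proof}

\begin{corollary}\label{cor:gap}
For every $N\ge1$ there is a separated polynomial, of some degree and size, such that each of its factorizations into monic factors contains a factor of degree at least $N$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:universal} with $m:=N+2$ and with $\cF$ consisting only of the subsets of size $0$, $1$, $m-1$ and $m$. The right partial products of a factorization give an increasing chain of admissible sets $S$ from $\emptyset$ to $[d]$. At some step, $|S\cap[m]|$ passes from at most $1$ to at least $m-1$. The factor added at that step has degree at least $m-2=N$.
\end{proof}

\end{document}
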